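\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\orthant}[2]{\RR_+^{#1,(#2)}}
\newcommand{\psdcone}[2]{\cS_+^{#1,(#2)}}
\newcommand{\seq}{s_{\mathrm{eq}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The size of spectrahedral representations of the higher\\
derivative relaxations of the positive semidefinite cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

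\begin{document}
\maketitle

\begin{abstract}
Differentiating the determinant of a symmetric $n\times n$ matrix $k$ times along
the identity gives a hyperbolic polynomial. Its hyperbolicity cone is the $k$th
derivative relaxation of the positive semidefinite cone. For $k=1$, Saunderson
described this cone by a linear matrix inequality of size $\binom{n+1}{2}-1$. For
general $k$, Kummer found one of size $O(n^{2k+2})$. We give an explicit
description of size $\frac{1}{k+1}\binom nk\binom{n+1}{k}-1=O(n^{2k})$, which is
Saunderson's when $k=1$. A variant reduces the worst case over all $k$ from
$4^{n-o(n)}$ to $O(2^{3n/2})$. We also prove lower bounds. Among descriptions that
respect the orthogonal symmetry of the cone, the least size is $\Theta(n^{2k})$ for
$k=2,3$, is $n^{2k-O(\sqrt k)}$ for any fixed $k$, is $\Theta(n^{2(n-k-1)})$ for
fixed $n-k$, and is exponential when $k$ and $n-k$ are both proportional to $n$.
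With no symmetry assumption, every description has size at least $(n-k-1)n^2/48$
once $k\geq2$.
\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

\paragraph{Hyperbolicity cones and spectrahedral representations}
Let $p$ be a real homogeneous polynomial with $p(e)\neq0$. It is \emph{hyperbolic
with respect to $e$} if $t\mapsto p(x+te)$ is real-rooted for every $x$. The points
$x$ for which no root is positive form the \emph{hyperbolicity cone}
$\Lambda_+(p,e)$, which is closed and convex~\cite{Gar59}.

A \emph{spectrahedral representation} of a cone $K$ is a linear map $L$, with values
in the symmetric operators (equivalently, quadratic forms) on a Euclidean space $W$,
such that $K=\{x:L(x)\succeq0\}$. Its \emph{size} is $\dim W$. If $e$ is interior to
$K$, then every $L(x)$ annihilates $\ker L(e)$. We always discard this common
kernel, so that the interior of $K$ is $\{x:L(x)\succ0\}$. To \emph{compress} $L$ to
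a subspace of $W$ is to restrict the quadratic forms $L(x)$ to it.

\paragraph{Derivative relaxations}
Write $e_j$ for the $j$th elementary symmetric polynomial, $1_n$ for the all-ones
vector, and $\cS^n$ for the real symmetric $n\times n$ matrices. Let $E_j(X)$ be
$e_j$ evaluated at the eigenvalues of $X\in\cS^n$. For $1\leq k\leq n-1$, the
\emph{$k$th derivative relaxations} of the orthant and of the positive semidefinite
cone are
\[ \orthant nk=\Lambda_+(e_{n-k},1_n)\qquad\text{and}\qquad
   \psdcone nk=\Lambda_+(E_{n-k},I_n). \]
A matrix lies in $\psdcone nk$ exactly when its vector of eigenvalues lies in
$\orthant nk$. With $d=n-k$, it is known~\cite{Ren06} that
\begin{equation}\label{eq:ineqs}
 \orthant nk=\{x\in\RR^n: e_1(x)\geq0,\ldots,e_d(x)\geq0\},
\end{equation}
and that the strict inequalities describe the interior. It follows that, for
$x'\in\RR^{n-1}$,
\begin{equation}\label{eq:proj}
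 e_1(x')>0,\ldots,e_{d-1}(x')>0\quad\Longleftrightarrow\quad
 (x',t)\text{ is interior to }\orthant nk\text{ for some }t.
\end{equation}
Indeed $e_j(x',t)=te_{j-1}(x')+e_j(x')$, so the left side implies the right. If the
right side holds, it continues to hold as $t\to\infty$, and so
$e_1(x'),\ldots,e_{d-1}(x')\geq0$. Such points $x'$ form an open set, so these
inequalities are strict.

\paragraph{Equivariance}
The cone $\psdcone nk$ is invariant under $X\mapsto gXg^T$ for $g\in O(n)$. A
spectrahedral representation $L$ of it is \emph{equivariant} if there is an
orthogonal action $\rho$ of $O(n)$ on $W$ such that
\[ L(gXg^T)=\rho(g)L(X)\rho(g)^T\qquad\text{for all }g\in O(n),\ X\in\cS^n. \]
Equivariance of a representation of $\orthant nk$ under the symmetric group $\Sym_n$
is defined in the same way. We write $s(n,k)$ for the least size of a spectrahedral
representation of $\psdcone nk$, and $\seq(n,k)$ for the least size of an
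equivariant one.

\subsection{Main results: smaller representations of $\psdcone nk$, and lower bounds}

Saunderson~\cite{Sau18} proved that $X\in\psdcone n1$ if and only if
$\tr(YXY)\geq0$ for all traceless $Y\in\cS^n$. Our first result extends this formula
to every $k$.

If $u_1,\ldots,u_n$ is an orthonormal basis of $\RR^n$ and $S=\{i_1<\cdots<i_j\}$,
put $u_S=u_{i_1}\wedge\cdots\wedge u_{i_j}$. These vectors form an orthonormal basis
of $\wedge^j\RR^n$. For $x\in\RR^n$ put $x(S)=\sum_{i\in S}x_i$. We use three
standard objects.
\begin{itemize}
\item The \emph{additive compound} $\cL_j(X)$ is the action of $X$ on
$\wedge^j\RR^n$ as a derivation. It is linear in $X$. If $Xu_i=x_iu_i$ for all $i$,
then $\cL_j(X)u_S=x(S)u_S$.
\item The space $\cT_j$ is the span of the operators $\omega\omega^T$, where
$\omega\in\wedge^j\RR^n$ is a wedge product of $j$ vectors. It is dual to the degree
two part of the Pl\"ucker coordinate ring of the Grassmannian. Hence its dimension
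is the number of semistandard tableaux with two columns of length $j$ and entries at
most $n$~\cite[Chapters 8--9]{Ful97}, namely
\[ \tau_j=\frac1{j+1}\binom nj\binom{n+1}j. \]
\item The \emph{contraction} $\cC:\cT_j\to\cT_{j-1}$ is
$\cC Y=\sum_i\iota(u_i)Y\iota(u_i)^T$, where $\iota(u)$ is the adjoint of
$\omega\mapsto u\wedge\omega$. It does not depend on the basis, and it sends
$u_Su_S^T$ to $\sum_{i\in S}u_{S\setminus i}u_{S\setminus i}^T$.
\end{itemize}
For $X\in\cS^n$ and $Y\in\cT_k$ define
\[ \cB_k(X;Y)=\sum_{j=1}^k w_{k,j}\,
   \tr\big((\cC^{k-j}Y)\,\cL_j(X)\,(\cC^{k-j}Y)\big),
   \qquad w_{k,j}=\frac{(j-1)!}{k!\,(k-j)!}. \]
This is linear in $X$, quadratic in $Y$, and invariant when $O(n)$ acts on both
arguments.

\begin{theorem}\label{thm:main}
If $1\leq k\leq n-1$, then
\begin{align}
 \psdcone nk
 &=\{X\in\cS^n:\cB_k(X;Y)\geq0\text{ for all }Y\in\cT_k\text{ with }\tr Y=0\}
   \label{eq:main}\\
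 &=\{X\in\cS^n:\cB_{k+1}(X;Y)\geq0\text{ for all }Y\in\cT_{k+1}\}.
   \label{eq:main2}
\end{align}
Consequently $\seq(n,k)\leq\min\{\tau_k-1,\tau_{k+1}\}$. In addition,
\begin{equation}\label{eq:spin}
 s(n,k)\leq2^{\lfloor n/2\rfloor+1}\left[\binom nk-1\right].
\end{equation}
\end{theorem}

The second result shows that little more can be saved while keeping the symmetry.

\begin{theorem}\label{thm:equiv}
Let $1\leq k\leq n-1$. Let $r$ be an integer with $0\leq r<n/2$ and
\[ r\leq\begin{cases}2k-5\sqrt k&\text{if }k\leq n/2,\\
                     2(n-k-1)&\text{if }k>n/2.\end{cases} \]
Then $\seq(n,k)\geq\binom nr$. If $k\in\{2,3\}$ and $n$ is sufficiently large, then
$\seq(n,k)\geq\binom n{2k}$.
\end{theorem}

The third result applies to all representations.

\begin{theorem}\label{thm:general}
If $2\leq k\leq n-2$, then $s(n,k)\geq(n-k-1)n^2/48$, and every spectrahedral
representation of $\orthant nk$ has size at least $(n-k-1)n/8$.
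\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:upper}, and the other two in
Section~\ref{sec:lower}. Here is how the bounds compare.
\begin{itemize}
\item For $k=1$ we have $\cT_1=\cS^n$ and $\cB_1(X;Y)=\tr(YXY)$, so
\eqref{eq:main} is the main theorem of~\cite{Sau18}. For $k=2$ the space $\cT_2$
consists of the algebraic curvature tensors, $\cC$ is the Ricci contraction, and the
size is $n^2(n^2-1)/12-1$.
\item For fixed $k$, the size of \eqref{eq:main} is $O(n^{2k})$, against
$O(n^{2k+2})$ for Kummer's representation~\cite{Kum21}. For $k$ near $n/2$ his
representation has size $4^{n-o(n)}$, while \eqref{eq:spin} is at most $2^{3n/2+1}$.
\item Theorems~\ref{thm:main} and~\ref{thm:equiv} give
\[ \seq(n,2)=\Theta(n^4),\qquad \seq(n,3)=\Theta(n^6),\qquad
   \seq(n,n-d)=\Theta(n^{2d-2})\ \text{ for fixed }d. \]
Put $\kappa=\min\{k,n-k\}$. If $\kappa\to\infty$ and $\kappa=o(n)$, they give
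$\seq(n,k)=\binom nk^{2-o(1)}$. If $\kappa=\Theta(n)$, they give
$\seq(n,k)=2^{\Theta(n)}$. A family of these cones has equivariant representations
of polynomial size if and only if $\kappa$ is bounded.
\item For fixed $k\geq2$, Theorem~\ref{thm:general} gives $s(n,k)=\Omega(n^3)$. So
the quadratic size available for $k=1$ is impossible for any larger fixed $k$. With
auxiliary variables, size $O(n^2)$ suffices for each fixed $k$~\cite{SP15}.
\end{itemize}
We do not determine the order of $s(n,k)$ itself for fixed $k\geq2$; see
Section~\ref{sec:questions}.

\subsection{Related work}

The cone $\orthant nk$ was shown to be spectrahedral by Sanyal~\cite{San13} for
$k=1$ and by Br\"and\'en~\cite{Bra14} for all $k$. For $\psdcone nk$, Saunderson and
Parrilo~\cite{SP15} gave descriptions with auxiliary variables of size
$O(n^2\min\{k,n-k\})$. Spectrahedrality is due to Saunderson~\cite{Sau18} for $k=1$
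and to Kummer~\cite{Kum21} in general. Both of their representations are
equivariant. Not every hyperbolicity cone is spectrahedral~\cite{OAI26}, although
those of strictly hyperbolic polynomials~\cite{KN26} and of mixed
determinants~\cite{Sra26} are.

Kummer's paper is the closest to ours. He compresses Br\"and\'en's representation to
size $\binom n{k+1}$, and then lifts it from vectors to matrices by using symmetric
operators on exterior powers, contractions, and additive compounds. We take these
ingredients from him. In particular, \eqref{eq:main2} should be regarded as a
closed-form version of his construction; we include it because it matches
Theorem~\ref{thm:equiv} for fixed $n-k$. What is new in Theorem~\ref{thm:main} is
that a trace condition allows the exterior power to be lowered from $k+1$ to $k$,
and that the lifting can be done with a Clifford module, which gives
\eqref{eq:spin}. Clifford algebras were used to build determinantal representations
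of powers of quadratics by Netzer and Thom~\cite{NT12}.

Kummer~\cite{Kum16} obtained lower bounds for balls from the length of sums of
squares, and our proof of Theorem~\ref{thm:general} builds on that idea. Li and
Shu~\cite{LS26} gave optimal bounds for balls. These bounds are linear in the
dimension of the cone, whereas Theorem~\ref{thm:general} is superlinear. Exponential
lower bounds are known for certain non-explicit hyperbolicity cones~\cite{RRSW19}.
Lower bounds under a symmetry hypothesis have precedents for semidefinite
lifts~\cite{FSP15} and for determinantal representations of the
permanent~\cite{LR17}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:upper}

We first describe $\orthant nk$, and then pass from eigenvalues to matrices.

\subsection{The diagonal case}

Let $P_j$ be the space of real vectors $c=(c_S)$ indexed by the $j$-element subsets
of $\{1,\ldots,n\}$, and let $\sigma(c)=\sum_Sc_S$. Define
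$\partial:P_j\to P_{j-1}$ by $(\partial c)_R=\sum_{S\supset R}c_S$. For
$1\leq k\leq n$, $x\in\RR^n$ and $c\in P_k$, put
\begin{equation}\label{eq:q}
 q_k(x;c)=\sum_{j=1}^kw_{k,j}\sum_{|R|=j}x(R)\,(\partial^{k-j}c)_R^2.
\end{equation}
The form $q_k(1_n;\cdot)$ is positive definite, because of the term $j=k$. We claim
that
\begin{equation}\label{eq:qmatrix}
 q_k(x;c)=\sum_{|S|=|T|=k}\frac{x(S\cap T)}{1+|S\setminus T|}\,c_Sc_T.
\end{equation}
Indeed $(\partial^{k-j}c)_R=(k-j)!\sum_{S\supseteq R}c_S$. If $|S\cap T|=m\geq1$,
then the ordered pair $(S,T)$ contributes to \eqref{eq:q} the term
$x(S\cap T)c_Sc_T$ multiplied by
\[ \sum_{j=1}^m\binom{m-1}{j-1}\frac{(j-1)!\,(k-j)!}{k!}
 =\sum_{j=1}^m\binom{m-1}{j-1}\int_0^1t^{j-1}(1-t)^{k-j}\,dt
 =\frac1{k-m+1}. \]
Disjoint pairs contribute nothing.

Let $d=n-k$, and define $v_k(x)\in P_k$ by $v_k(x)_T=\prod_{l\notin T}x_l$. Then
$\sigma(v_k(x))=e_d(x)$. Expanding $x(S\cap T)$ and substituting $R=T\setminus i$
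gives, for every $S$,
\begin{equation}\label{eq:kernel}
 \sum_{|T|=k}\frac{x(S\cap T)}{1+|S\setminus T|}\,v_k(x)_T
 =\sum_{|R|=k-1}\ \sum_{i\in S\setminus R}\frac1{|S\setminus R|}
  \prod_{l\notin R}x_l=e_{d+1}(x).
\end{equation}
In particular $q_k(x;v_k(x))=e_d(x)e_{d+1}(x)$. The induction in the next lemma is
modelled on the recursion in~\cite{Bra14}.

\begin{lemma}\label{lem:ineq}
Let $1\leq k\leq n$ and $d=n-k$. If $e_1(x),\ldots,e_d(x)>0$, then
\[ q_k(x;c)\geq\frac{e_{d+1}(x)}{e_d(x)}\,\sigma(c)^2\qquad\text{for all }c\in P_k. \]
\end{lemma}

\begin{proof}
Fix $k$ and use induction on $n$. If $n=k$, both sides equal $e_1(x)c^2$. Let $n>k$.
Write $x^{(l)}$ for $x$ with its $l$th entry deleted, and $c^{(l)}$ for the
restriction of $c$ to the sets that avoid $l$. Put $\sigma_l=\sigma(c^{(l)})$. Then
\begin{equation}\label{eq:rec}
 (d+1)\,q_k(x;c)=\sum_{l=1}^n
 \Big[x_l\,(\sigma(c)-\sigma_l)^2+q_k(x^{(l)};c^{(l)})\Big].
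\end{equation}
To check this, take a pair $(S,T)$ with $|S\setminus T|=j$. There are $d-j$ indices
outside $S\cup T$. So the coefficient of this pair on the right is
$x(S\cap T)(1+\frac{d-j}{j+1})=x(S\cap T)\frac{d+1}{j+1}$, as required.

By \eqref{eq:proj}, the induction hypothesis applies to each $x^{(l)}$. If
$\sigma(c)=0$, then \eqref{eq:rec} gives
\[ (d+1)\,q_k(x;c)\geq\sum_l\sigma_l^2
 \left(x_l+\frac{e_d(x^{(l)})}{e_{d-1}(x^{(l)})}\right)
 =\sum_l\sigma_l^2\,\frac{e_d(x)}{e_{d-1}(x^{(l)})}\geq0. \]
In general write $c=c_0+\sigma(c)v_k(x)/e_d(x)$, so that $\sigma(c_0)=0$. By
\eqref{eq:kernel}, the two summands are orthogonal for the form $q_k(x;\cdot)$.
Hence $q_k(x;c)=q_k(x;c_0)+\sigma(c)^2e_{d+1}(x)/e_d(x)$.
\end{proof}

\begin{proposition}\label{prop:diag}
For $1\leq k\leq n-1$ and $x\in\RR^n$, the following are equivalent:
\begin{enumerate}
\item[(a)] $x\in\orthant nk$;
\item[(b)] $q_k(x;c)\geq0$ for all $c\in P_k$ with $\sigma(c)=0$;
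\item[(c)] $q_{k+1}(x;c)\geq0$ for all $c\in P_{k+1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:ineq}, applied with $k$ and with $k+1$, gives (b) and (c) in the
interior of $\orthant nk$. They extend to the boundary by continuity.

Conversely, assume (b) or (c), and let $y=x+t1_n$ with $t>0$. The form in question
is then positive definite at $y$. It suffices to show that $e_d(y)\neq0$, where
$d=n-k$.

Suppose that $y$ vanishes on a set $T$ of $k+1$ indices. By \eqref{eq:qmatrix}, both
forms vanish on all vectors supported on subsets of $T$. These vectors form a space
of dimension $k+1\geq2$ in $P_k$, and of dimension one in $P_{k+1}$. This
contradicts definiteness. So $y$ has at least $d$ nonzero entries, and $v_k(y)$ and
$v_{k+1}(y)$ are nonzero. If $e_d(y)=0$, then $\sigma(v_k(y))=0$ and
$q_k(y;v_k(y))=q_{k+1}(y;v_{k+1}(y))=0$. This again contradicts definiteness.
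\end{proof}

\subsection{From eigenvalues to matrices}
\label{sec:lift}

Tensor products of Pauli matrices give $n$ pairwise anticommuting Hermitian
involutions of size $2^{\lfloor n/2\rfloor}$. Regarding them as real operators, we
obtain a Euclidean space $H$ of dimension $2^{\lfloor n/2\rfloor+1}$ and a linear
map $\gamma$ from $\RR^n$ to the symmetric operators on $H$, with
\[ \gamma(u)\gamma(u')+\gamma(u')\gamma(u)=2\langle u,u'\rangle I. \]
Extend $\gamma$ to $\wedge^j\RR^n$ by antisymmetrizing products. For \emph{every}
orthonormal basis $u$ we then have
$\gamma(u_S)=\gamma(u_{i_1})\cdots\gamma(u_{i_j})$, and this operator is orthogonal.
Define
\[ \delta=\sum_{i=1}^n\iota(u_i)\otimes\gamma(u_i):\
   \wedge^j\RR^n\otimes H\longrightarrow\wedge^{j-1}\RR^n\otimes H. \]
This map does not depend on the basis. For $z\in\wedge^k\RR^n\otimes H$ put
\[ \cQ_k(X;z)=\sum_{j=1}^kw_{k,j}\,
 \big\langle\delta^{k-j}z,\,(\cL_j(X)\otimes I)\,\delta^{k-j}z\big\rangle. \]
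The form $\cQ_k(X;\cdot)$ is linear in $X$. The next lemma shows that it is a direct
sum of copies of the diagonal form at the eigenvalues of $X$.

\begin{lemma}\label{lem:spin}
Let $u$ be an orthonormal basis. Define isometries
$\Phi_u:P_j\otimes H\to\wedge^j\RR^n\otimes H$ by
\[ \Phi_u(c\otimes\xi)=\sum_{|S|=j}c_S\,u_S\otimes\gamma(u_S)\xi. \]
Then $\delta\Phi_u=\Phi_u(\partial\otimes I)$. In particular, for $j=k$, the map
$\Phi_u$ sends $\ker\sigma\otimes H$ onto $\ker\delta^k$. If $Xu_i=x_iu_i$ for all
$i$, then $\Phi_u$ identifies $\cQ_k(X;\cdot)$ with the tensor product of
$q_k(x;\cdot)$ and the inner product of $H$.
\end{lemma}

\begin{proof}
Let $i\in S$ be preceded by $m$ elements of $S$. Then
$\iota(u_i)u_S=(-1)^mu_{S\setminus i}$ and
$\gamma(u_i)\gamma(u_S)=(-1)^m\gamma(u_{S\setminus i})$. The signs cancel, so
\begin{equation}\label{eq:delta}
 \delta\big(u_S\otimes\gamma(u_S)\xi\big)
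 =\sum_{i\in S}u_{S\setminus i}\otimes\gamma(u_{S\setminus i})\xi.
\end{equation}
This is the first assertion. The second follows because $\partial^kc=k!\,\sigma(c)$
on $P_k$. The third follows from $\cL_j(X)u_S=x(S)u_S$ and \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:spin} and Proposition~\ref{prop:diag}, we have $X\in\psdcone nk$
if and only if $\cQ_k(X;\cdot)$ is nonnegative on $\ker\delta^k$. This space does
not depend on $X$, and its dimension is $[\binom nk-1]\dim H$. This proves
\eqref{eq:spin}. In the same way, $X\in\psdcone nk$ if and only if
$\cQ_{k+1}(X;\cdot)$ is nonnegative everywhere.

For $\xi\in H$, let $\Theta_\xi$ be the linear map from operators on
$\wedge^j\RR^n$ to $\wedge^j\RR^n\otimes H$ given by
$\Theta_\xi(\omega\eta^T)=\omega\otimes\gamma(\eta)\xi$. The space $\cT_j$ is
spanned by the operators $u_Su_S^T$, as $u$ ranges over all orthonormal bases. So
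\eqref{eq:delta} shows that $\delta\Theta_\xi=\Theta_\xi\cC$ on $\cT_j$. In
particular, $\delta^k\Theta_\xi Y=k!\,(\tr Y)\,\xi$ for $Y\in\cT_k$.

If $S\neq T$ and $|S|=|T|$, then $\gamma(u_S)^T\gamma(u_T)$ is, up to sign, a
product of a positive even number of distinct $\gamma(u_i)$. It anticommutes with
each of these factors, so its trace is zero. Therefore the average of
$\langle\gamma(\eta)\xi,\gamma(\eta')\xi\rangle$, as $\xi$ runs through an
orthonormal basis of $H$, is $\langle\eta,\eta'\rangle$ for all
$\eta,\eta'\in\wedge^j\RR^n$. It follows that
\[ \cB_k(X;Y)=\frac1{\dim H}\sum_\xi\cQ_k(X;\Theta_\xi Y)
   \qquad\text{for all }Y\in\cT_k, \]
and likewise with $k+1$ in place of $k$. Hence $\psdcone nk$ is contained in the
sets on the right of \eqref{eq:main} and \eqref{eq:main2}.

For the reverse inclusions, choose $u$ with $Xu_i=x_iu_i$, and take
$Y=\sum_Sc_Su_Su_S^T$ with $c\in P_k$. Then $\tr Y=\sigma(c)$ and
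$\cB_k(X;Y)=q_k(x;c)$. The same holds with $k+1$ in place of $k$, and
Proposition~\ref{prop:diag} finishes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:equiv} and~\ref{thm:general}}
\label{sec:lower}

Both arguments remove one coordinate at a time, as follows.

\begin{lemma}\label{lem:elim}
Let $n\geq k+2$, let $L$ represent $\psdcone nk$, and put
$A=L(\diag(0,\ldots,0,1))$. Then the compression of $X'\mapsto L(X'\oplus0)$ to
$\ker A$ represents $\psdcone{n-1}k$. The analogous statement holds for
$\orthant nk$.
\end{lemma}

\begin{proof}
Since $A\succeq0$, the compression is positive definite at $X'$ if and only if
$L(X'\oplus0)+tA\succ0$ for some $t$. Now apply \eqref{eq:proj} to the eigenvalues
of $X'$.
\end{proof}

\subsection{Equivariant representations of $\orthant nk$}

The irreducible real $\Sym_m$-modules are indexed by the partitions $\lambda$ of
$m$. Let $f^\lambda$ denote their dimensions. The \emph{depth} of $\lambda$ is
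$m-\lambda_1$, and the depth of a module is the largest depth of its irreducible
constituents. We use the following standard facts; see~\cite[Chapters 2--3]{Sag01}.
\begin{itemize}
\item \emph{Branching.} Restriction to $\Sym_{m-1}$ removes one box from $\lambda$
in every possible way, each with multiplicity one. Induction to $\Sym_{m+1}$ adds
one box in the same manner. Hence, in the module of shape $(M,\mu)$ with first row
$M$, the vectors fixed by $\Sym_M$ form a space of dimension $f^\mu$.
\item \emph{Hook formula.} The number $f^\lambda$ is $m!$ divided by the product of
the hook lengths of $\lambda$.
\item \emph{Young's rule}, applied to the conjugate partition. If $j\leq m/2$ and
$\lambda$ has depth at least $j$, then $\lambda$ is dominated by $(m-j,j)$. So its
module contains a nonzero vector that is negated by each of $j$ disjoint
transpositions.
\end{itemize}
We show that a representation of small depth forces a linear inequality on the cone.

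\begin{proposition}\label{prop:depth}
Suppose that $\orthant nk$ has an $\Sym_n$-equivariant spectrahedral representation
on a module of depth at most $\ell$, where $\ell\leq n/2$ and $\ell<n-k-1$. Then
there are integers $1\leq j\leq\ell$ and $M\geq n-\ell$, with $M+j>k$, such that
\begin{equation}\label{eq:forced}
 (1_M,-\epsilon1_j)\in\orthant{M+j}k
 \quad\Longrightarrow\quad\epsilon\leq\frac1{M-j+1}.
\end{equation}
\end{proposition}

\begin{proof}
Write the representation as $\sum_ix_iA_i$, so that $A_i\succeq0$. For
$k+1\leq m\leq n$ let $W_m=\bigcap_{i>m}\ker A_i$. By Lemma~\ref{lem:elim}, the
compression of $\sum_{i\leq m}x_iA_i$ to $W_m$ is an $\Sym_m$-equivariant
representation of $\orthant mk$. In particular $W_m\neq0$. Let $\ell_m$ be its depth
as an $\Sym_m$-module. Branching gives $\ell_{m-1}\leq\ell_m$. Since $\ell<n-k-1$,
these inequalities cannot all be strict. Take the largest $m$ with
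$\ell_{m-1}=\ell_m$, call this common value $j$, and put $M=m-j$. Then
$\ell\geq j+n-m$, so $M\geq n-\ell\geq j$.

Choose an irreducible $\Sym_{m-1}$-submodule $U_0\subseteq W_{m-1}$ of depth $j$.
Its shape is $(M-1,\mu)$ for a partition $\mu$ of $j$. The $\Sym_m$-module
$U\subseteq W_m$ that it generates is a quotient of the induced module, and has
depth at most $j$. Adding a box below the first row would give depth $j+1$. So $U$
is irreducible of shape $(M,\mu)$.

Let $B_1,\ldots,B_m$ be the compressions of $A_1,\ldots,A_m$ to $U$. As an
$\Sym_{m-1}$-module, $U$ is the sum of $U_0$ and one module of shape $(M,\nu)$ for
each $\nu$ obtained by removing a box from $\mu$. The operator $B_m$ vanishes on
$U_0$. It commutes with $\Sym_{m-1}$, so it acts by a scalar $\alpha_\nu\geq0$ on
the summand of shape $(M,\nu)$. Similarly $\sum_iB_i=\beta I$, and $\beta>0$
because $1_m$ is an interior point. The $B_i$ are conjugate, so taking traces gives
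\[ \beta=m\sum_\nu\alpha_\nu\,\frac{f^{(M,\nu)}}{f^{(M,\mu)}}. \]
In particular $\mu$ is not empty, so $j\geq1$.

Let $h_1,\ldots,h_M$ be the hook lengths in the first row of $(M,\mu)$, so that
$f^{(M,\mu)}=m!\,f^\mu/(j!\,h_1\cdots h_M)$. Suppose $\nu$ is obtained by removing a
box from column $c$. This lowers $h_c$ by one and leaves the other $h_i$ unchanged.
Since $c\leq j$, we have $h_c\geq M-j+2$. Thus
\[ m\,\frac{f^{(M,\nu)}}{f^{(M,\mu)}}
 =j\,\frac{f^\nu}{f^\mu}\,\frac{h_c}{h_c-1}
 \leq j\,\frac{f^\nu}{f^\mu}\left(1+\frac1{M-j+1}\right). \]
With $z=\sum_\nu\alpha_\nu f^\nu/f^\mu$, we conclude that
\begin{equation}\label{eq:beta}
 0<\beta\leq jz\left(1+\frac1{M-j+1}\right).
\end{equation}

Let $F\subseteq U$ be the space fixed by all permutations of the first $M$ indices.
It has dimension $f^\mu$. It splits along the $\Sym_{m-1}$-summands of $U$, and its
part in the summand of shape $(M,\nu)$ has dimension $f^\nu$. Let $z_i$ be the trace
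of the compression of $B_i$ to $F$, divided by $f^\mu$. Then $z_m=z$ and
$\sum_iz_i=\beta$. Permutations of the last $j$ indices preserve $F$, so
$z_{M+1}=\cdots=z_m=z$. If $x=(1_M,-\epsilon1_j)$ lies in $\orthant mk$, then
$\sum_ix_iB_i\succeq0$, and hence
\[ 0\leq\sum_ix_iz_i=\beta-jz-\epsilon jz. \]
Together with \eqref{eq:beta}, this proves \eqref{eq:forced}.
\end{proof}

Next we find points that violate \eqref{eq:forced} when $j$ is too small. Part~(a)
uses the barrier argument of Marcus, Spielman, and Srivastava~\cite{MSS22}, which we
recall for completeness.

\begin{lemma}\label{lem:points}
The point $(1_M,-\epsilon1_j)$ lies in $\orthant{M+j}k$ in each of the following
cases:
\begin{enumerate}
\item[(a)] $1\leq j\leq k<M+j$ and $\epsilon=(\sqrt{k+1}-\sqrt j)^2/M$;
\item[(b)] $1\leq j<k\leq3$, $M$ is sufficiently large, and $\epsilon=6/(5M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
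(a) For a nonconstant real-rooted polynomial $p$ with roots $r_i$, put
$h_p(t)=p(t)/p'(t)=(\sum_i1/(t-r_i))^{-1}$. To the right of the roots, $h_p$ is
positive and concave, and $h_p(t)\leq t-\max_ir_i$. The last inequality is strict if
$\deg p\geq2$.

Suppose that $\deg p\geq2$, that $b$ lies to the right of the roots, and that
$h_p(b)\geq a>0$. Then $b-a$ lies to the right of the roots of $p$, and so of $p'$.
Concavity and the identity $h_p'=1-h_p/h_{p'}$ give
\[ a\leq h_p(b)\leq h_p(b-a)+a\left(1-\frac{h_p(b-a)}{h_{p'}(b-a)}\right). \]
Hence $h_{p'}(b-a)\geq a$.

Now take $p(t)=(t+1)^M(t-\epsilon)^j$. Put $\theta=\sqrt{k+1}-\sqrt j$,
$b=\theta\sqrt{k+1}/M$, and $a=b/(k+1)$. Then $b-\epsilon=\theta\sqrt j/M>0$, and
\[ \frac1{h_p(b)}=\frac M{b+1}+\frac j{b-\epsilon}
   \leq M+\frac{M\sqrt j}\theta=\frac1a. \]
Apply the previous paragraph $k$ times. The point $b-ka=a$ lies to the right of the
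roots of $p^{(k)}$, and $h_{p^{(k)}}(a)\geq a$. So $p^{(k)}$ has no positive root.
This is the assertion, since $p^{(k)}(t)=k!\,e_{M+j-k}(x+t1_{M+j})$ for
$x=(1_M,-\epsilon1_j)$.

(b) As $M\to\infty$ we have, uniformly for $0\leq c\leq6/5$,
\[ M^{j-k}\,e_{M+j-k}\Big(1_M,-\frac cM1_j\Big)
 =M^{j-k}\sum_{i=0}^j\binom ji\binom M{k-j+i}\Big({-\frac cM}\Big)^i
 \longrightarrow\sum_{i=0}^j\binom ji\frac{(-c)^i}{(k-j+i)!}. \]
For $(k,j)=(2,1),(3,1),(3,2)$, the limits are $1-c/2$, $1/2-c/6$ and $1-c+c^2/6$.
All three are positive on $[0,6/5]$. The point with $c=0$ is interior by
\eqref{eq:ineqs}. So for large $M$ the segment never meets the boundary of the cone.
\end{proof}

\subsection{Equivariant representations of $\psdcone nk$}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Let $r$ be as in the statement; for the last assertion take $r=2k$ and $n$ large.
Suppose that $L$ is an equivariant representation on a space $W$ with
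$\dim W<\binom nr$.

\paragraph{Reducing to one block}
For $J\subseteq\{1,\ldots,n\}$, let $W_J\subseteq W$ be the space on which the sign
change of the $i$th coordinate acts by $-1$ for $i\in J$ and by $+1$ for $i\notin J$.
Then $W=\bigoplus_JW_J$, and permutation matrices permute the summands. So
$W_J\neq0$ implies $\dim W\geq\binom n{|J|}$. Therefore
\begin{equation}\label{eq:gap}
 W_J=0\qquad\text{whenever }r\leq|J|\leq n-r.
\end{equation}
Since $r<n/2$, this range includes both $r$ and $r+1$.

The operator $L(\diag x)$ commutes with sign changes, so it is a direct sum of
blocks $L_J(x)$ acting on the spaces $W_J$. Its determinant vanishes on the boundary
of $\orthant nk$. This boundary is Zariski dense in the zero set of the irreducible
polynomial $e_{n-k}$. So $e_{n-k}$ divides $\det L_J$ for some $J$, which we now
fix. The convex set $\{x:L_J(x)\succ0\}$ contains the interior of $\orthant nk$ and
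misses its boundary. Hence $L_J$ represents $\orthant nk$.

Replacing $\rho(g)$ by $\det(g)\rho(g)$ preserves equivariance and replaces $J$ by
its complement. We may therefore assume that $t=|J|$ is at most $n/2$. Then $t<r$ by
\eqref{eq:gap}.

\paragraph{Bounding the depth}
The group $\Sym_{n-t}$ of permutations of the indices outside $J$ acts on $W_J$. Let
$\ell$ be the depth of this module. We claim that
\begin{equation}\label{eq:depth}
 t+2\ell<r.
\end{equation}
Let $0\leq i\leq\min\{\ell,\lfloor(n-t)/2\rfloor\}$. By Young's rule, some nonzero
$w\in W_J$ is negated by $i$ disjoint transpositions $(a\,b)$ of indices outside
$J$. For each of them, replace the standard basis vectors $u_a,u_b$ by
$(u_a\pm u_b)/\sqrt2$. The reflection along $u_a-u_b$ is the transposition itself.
The reflection along $u_a+u_b$ is the transposition composed with the sign changes
at $a$ and $b$. Both reflections negate $w$. So $t+2i$ of the sign changes in the
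new basis negate $w$, and the others fix it. Applying to $w$ the orthogonal map that
takes the new basis to the standard one, we find that $W_{J'}\neq0$ for some $J'$ of
size $t+2i$.

The sizes $t,t+2,t+4,\ldots$ obtained in this way start below $r$, and by
\eqref{eq:gap} they avoid $r$ and $r+1$. So they all lie below $r$. As
$t+2\lfloor(n-t)/2\rfloor\geq n-1\geq r$, the minimum above must be $\ell$. This
proves \eqref{eq:depth}.

Since $n>2r$, it follows that $\ell\leq(n-t)/2$ and $n-t-\ell>3\ell$. We will apply
Proposition~\ref{prop:depth} in $n-t$ variables, with some order $k'$ in place of
$k$. The integers it provides then satisfy $M>3j$. Comparing \eqref{eq:forced} with
Lemma~\ref{lem:points}(a) gives
\begin{equation}\label{eq:sqrt}
 \sqrt{k'+1}\leq\sqrt j+\sqrt{\frac M{M-j+1}}<\sqrt j+\sqrt{3/2}.
\end{equation}
(If $j>k'$, the first inequality is trivial.)

\paragraph{The case $k\leq n/2$}
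Remove the coordinates in $J$ using Lemma~\ref{lem:elim}. This gives an
$\Sym_{n-t}$-equivariant representation of $\orthant{n-t}k$ on a submodule of $W_J$.
We have $t+\ell\leq r-1<n-k-1$, so Proposition~\ref{prop:depth} applies with $k'=k$.
By \eqref{eq:sqrt},
\[ j>k+\tfrac52-\sqrt{6k+6}>k-\sqrt{6k}. \]
Then \eqref{eq:depth} gives $r>2j>2k-5\sqrt k$. This contradicts the hypothesis of
the first assertion.

For the last assertion, $k\in\{2,3\}$ and $r=2k$. Then \eqref{eq:depth} gives $j<k$
and $M>n-2k$. For large $n$, Lemma~\ref{lem:points}(b) contradicts
\eqref{eq:forced}.

\paragraph{The case $k>n/2$}
Set the coordinates in $J$ to zero. By \eqref{eq:ineqs}, this turns $L_J$ into an
$\Sym_{n-t}$-equivariant representation of $\orthant{n-t}{k-t}$. We have
$2\ell<r\leq2(n-k-1)$, so Proposition~\ref{prop:depth} applies with $k'=k-t$. By
\eqref{eq:sqrt},
\[ k-t+1<\big(\sqrt j+\sqrt{3/2}\big)^2\leq2j+3. \]
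Thus $k\leq t+2j+1\leq r<n/2$, a contradiction.
\end{proof}

\subsection{Arbitrary representations}

We use three classical results about sums of squares in a field $F$ of characteristic
zero; see~\cite[Chapters IX--X]{Lam05}.
\begin{itemize}
\item \emph{Pfister's theorem.} The nonzero sums of $2^j$ squares in $F$ form a
multiplicative group.
\item \emph{The substitution principle.} If a polynomial over $F$ is a sum of $m$
squares of rational functions, then its value at any point with coordinates in $F$
is a sum of $m$ squares in $F$.
\item \emph{Cassels' theorem.} The form $t_1^2+\cdots+t_m^2$ is not a sum of fewer
than $m$ squares in $\RR(t_1,\ldots,t_m)$.
\end{itemize}

\begin{lemma}\label{lem:rank}
Let $2\leq k\leq n-2$ and let $L$ represent $\psdcone nk$. Let $A_1,A_2$ be the
coefficients of $X_{11},X_{22}$ in $L(X)$, and let $h$ be the larger of their ranks.
Then $h>n^2/16$. For a representation of $\orthant nk$, the corresponding bound is
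$h>n/4$.
\end{lemma}

\begin{proof}
Put $d=n-k$, and restrict to $X=\diag(x_1,x_2)\oplus Z$ with $Z\in\cS^{n-2}$. Then
$E_d(X)=\alpha x_1+\beta$, where
\[ \alpha=x_2E_{d-2}(Z)+E_{d-1}(Z),\qquad \beta=x_2E_{d-1}(Z)+E_d(Z). \]
Let $\phi=-\beta/\alpha$. Direct differentiation gives
\[ \frac{\partial\phi}{\partial x_2}=-\frac{\Delta_d(Z)}{\alpha^2},
   \qquad\text{where }\Delta_d=E_{d-1}^2-E_dE_{d-2}. \]
If $x_2>0$ and $Z\succ0$, then $X$ reaches the boundary of the cone when $x_1$
decreases to $\phi$. So $L(\phi,x_2,Z)$ is singular on an open set, and hence over
the rational function field $F=\RR(x_2,Z)$. Let $v\neq0$ be a kernel vector with
entries in $F$. Differentiate $L(\phi,x_2,Z)v=0$ with respect to $x_2$ and multiply
on the left by $v^T$. This gives
\[ \alpha^2\,v^TA_2v=\Delta_d(Z)\,v^TA_1v. \]
Since $A_i\succeq0$, each $v^TA_iv$ is a sum of $h$ squares in $F$. If $v^TA_1v=0$,
then $A_1v=0$ and so $L(1,x_2,Z)v=0$. This is impossible because $L(I_n)$ is
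invertible. Thus $\Delta_d(Z)$ is a quotient of two sums of $h$ squares. By
Pfister's theorem, it is a sum of fewer than $2h$ squares in $F$.

Substitute $x_2=0$ and $Z=Z'\oplus0$, where $Z'$ is a symmetric $d\times d$ matrix
of indeterminates. This is possible because $d\leq n-2$. The entries of
$Y=(Z')^{-1}$ on and above the diagonal are algebraically independent and generate
$\RR(Z')$. Moreover
\[ \Delta_d(Z')=\det(Z')^2\,\big(E_1(Y)^2-E_2(Y)\big)
 =\tfrac12\det(Z')^2\,\big((\tr Y)^2+\tr(Y^2)\big). \]
The last factor is a positive definite quadratic form in $\binom{d+1}2$ variables.
The substitution principle and Cassels' theorem give $2h>\binom{d+1}2$.

The automorphism $Z\mapsto Z^{-1}$ of $F$ sends $\Delta_d(Z)$ to
$\det(Z)^{-2}\Delta_k(Z)$. So the same argument gives $2h>\binom{k+1}2$. As
$\max\{k,d\}\geq n/2$, we obtain $h>n^2/16$. For $\orthant nk$, take $Z$ and $Z'$
diagonal throughout. The conclusion is then $2h>\max\{k,d\}\geq n/2$.
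\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take a representation of least size, and use Lemma~\ref{lem:elim} to remove the
coordinate whose coefficient has rank $h$. Lemma~\ref{lem:rank} gives
$s(n,k)\geq s(n-1,k)+n^2/16$ for $n\geq k+2$. Hence
\[ s(n,k)\geq\sum_{m=k+2}^n\frac{m^2}{16}\geq\frac{n^3-(k+1)^3}{48}
   \geq\frac{(n-k-1)n^2}{48}. \]
For $\orthant nk$, the same recursion gives the bound
$\sum_{m=k+2}^nm/4\geq(n-k-1)n/8$.
\end{proof}

\section{Discussion}

\subsection{Consequences of Theorem~\ref{thm:main}}

The upper bounds pass to all definite determinants. For $k=1$ the construction also
has an algebraic consequence. The determinant of the representation in~\cite{Sau18}
is a constant times $E_{n-1}(X)\prod_{i<j}(\lambda_i+\lambda_j)$, where the
$\lambda_i$ are the eigenvalues of $X$. The representation in
Section~\ref{sec:lift} has no factor other than $E_{n-1}$.

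\begin{corollary}
Let $p(x)=\det A(x)$, where $A$ is a linear map into $\cS^m$ with $m\geq2$ and
$A(e)\succ0$. Write $D_e$ for the derivative in the direction $e$.
\begin{enumerate}
\item[(a)] For $1\leq k\leq m-1$, the cone $\Lambda_+(D_e^kp,e)$ has a spectrahedral
representation of size at most
\[ \min\left\{\frac1{k+1}\binom mk\binom{m+1}k-1,\ \
   2^{\lfloor m/2\rfloor+1}\left[\binom mk-1\right]\right\}. \]
\item[(b)] With $N=2^{\lfloor m/2\rfloor+1}$, the polynomial $(D_ep)^N$ is the
determinant of a real symmetric matrix of linear forms that is positive definite at
$e$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $X=A(e)^{-1/2}A(x)A(e)^{-1/2}$. Then $D_e^kp(x)=k!\,p(e)E_{m-k}(X)$, and (a)
follows from Theorem~\ref{thm:main}. Let $\lambda$ be the vector of eigenvalues of
$X$. By Lemma~\ref{lem:spin}, the form $\cQ_1(X;\cdot)$ on $\ker\delta$ is an
orthogonal sum of $N$ copies of $\sum_i\lambda_ic_i^2$ on the hyperplane
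$\sum_ic_i=0$. In an orthonormal basis, the latter form has determinant
$e_{m-1}(\lambda)/m$~\cite{San13}. Rescaling gives (b).
\end{proof}

For the orthant, Proposition~\ref{prop:diag} and Theorem~\ref{thm:general} give the
following.

\begin{corollary}
The cone $\orthant nk$ has a spectrahedral representation of size $\binom nk-1$. The
least size of a spectrahedral representation of $\orthant n2$ is $\Theta(n^2)$.
\end{corollary}

For $k<n/2$, the first statement improves on the size $\binom n{k+1}$
in~\cite{Kum21}. The second shows that the representation of $\orthant n2$
in~\cite{Sau18} is optimal up to a constant factor.

\subsection{Questions}
\label{sec:questions}

\paragraph{Representations without symmetry}
For the second derivative relaxation, our bounds on $s(n,2)$ are $\Omega(n^3)$ and
$O(n^4)$. For $k$ near $n/2$ the gap is much wider.

\begin{question}
What is the order of growth of $s(n,2)$? Is $\max_ks(n,k)$ bounded by a polynomial
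in $n$?
\end{question}

By Theorem~\ref{thm:equiv}, a positive answer to the second part would need a
construction that breaks the orthogonal symmetry.

\paragraph{The exact equivariant exponent}
Lemma~\ref{lem:points}(b) does not extend to $(k,j)=(4,3)$, because the limiting
polynomial then has a root below $1$. So the test points used here do not give the
exponent $2k$ for every $k$.

\begin{question}
Is $\seq(n,k)=\Theta(n^{2k})$ for every fixed $k\geq4$?
\end{question}

\end{document}
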